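\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\newtheorem{assump}[theor]{Assumption}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\am}{\mathrm{am}}
\newcommand{\one}{\mathbf{1}}

\title[Exact conditions for asymptotic elimination]
{Exact conditions for asymptotic elimination of aggregation functions and monadic quantifiers in dense random structures}
\author{Claude}
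\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Koponen and Weitkämper gave a sufficient condition for the asymptotic elimination of an aggregation function from the logic $PLA^*$. We weaken their continuity hypothesis and prove a converse for a class of dense random structures, which contains $G(n,p)$ for constant $0<p<1$ and the uniform distribution over any nonunary finite relational signature. For these structures, consider a fragment of $PLA^*$ with $0/1$-valued conditions, generated by the mean, the maximum and any further aggregation functions. Then asymptotic elimination, the convergence law, and an explicit continuity property of the aggregation functions are equivalent. The same proof determines which monadic quantifiers, when they may be relativized and applied to tuples, preserve the zero-one law.
\end{abstract}

\maketitle

\section{Introduction}

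\noindent
In a logic with truth values in $[0,1]$, the work of quantifiers is done by aggregation functions such as the maximum, the mean and the median. The logic $PLA^*$ of Koponen and Weitkämper \cite{KW} admits all aggregation functions, and lets them range over the tuples that satisfy a given condition. For a sequence of random structures one asks which of these functions can be asymptotically eliminated. This means that a formula which uses them is, with probability tending to 1, uniformly close to one which does not. Elimination implies a convergence law, as in the classical theorem of Glebskii et al.\ \cite{Gleb} and Fagin \cite{Fag}.

Elimination has been proved under various continuity hypotheses in \cite{Jae, KW1, KW2}, and for structures with real-valued data in \cite{ABL, Kop25}. Benedikt and Zhukovskii \cite{BZ} prove concentration for a language with sums, maxima and relative Lipschitz connectives. The main theorem of \cite{KW}, Theorem~5.9, isolates a step that many such proofs share, and it is applied in \cite{Kop24, KT}. It says that if the values fed to $F$ cluster at finitely many points with convergent frequencies, then $F$ can be eliminated, provided that $F$ is \emph{up-continuous} at these parameters or \emph{ct-continuous} on a neighbourhood of them. It is left open in \cite{KW} whether the two notions agree at a single choice of parameters. As for necessity, \cite[Remark~5.12]{KW} shows by an example that continuity cannot simply be omitted.

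For generalized quantifiers the picture is similar. Criteria for almost sure elimination are given in \cite{DG, Kai1, Kai2, KL}. The zero-one law is known to fail for particular quantifiers, among them equicardinality \cite{FGT, HHMS}, parity \cite{KK} and critical probability quantifiers \cite{KL}. Haber and Shelah \cite[Section~1.5]{HS} raise the problem of finding general criteria that separate the two behaviours, in their case for graph properties.

We improve the theorem of \cite{KW} in two stages. The first, Theorem~\ref{general}, concerns arbitrary sequences of distributions. It shows that $F$ only has to be continuous along the cardinalities that actually occur. In particular, when the nonempty conditioning sets grow, ct-continuity at the frequency parameters themselves suffices. This is strictly weaker than up-continuity (Example~\ref{ct not up}), and no weaker condition in terms of those parameters will do. The growth of the conditioning sets is needed in \cite{KW} as well (Remark~\ref{comparison}).

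The second stage, Theorem~\ref{main}, is our main result. It concerns a fixed distribution satisfying the independence conditions of Assumption~\ref{dense}, such as the uniform distribution or a dense stochastic block model. The distribution determines a set $\Lambda$ of positive reals. Roughly, $F$ is \emph{$\Lambda$-continuous} if it converges on inputs made of finitely many clusters of sizes $\lambda n^e(1+O(n^{-\gamma}))$, where $\lambda\in\Lambda$ and $\gamma>0$. Let $\FF$ be any set of aggregation functions containing the mean and the maximum, and use $0/1$-valued conditions. We prove the following dichotomy.
\begin{itemize}
\item If all members of $\FF$ are $\Lambda$-continuous, then every formula is asymptotically equivalent to an aggregation-free one.
\item Otherwise the value of some sentence does not even converge in distribution.
\end{itemize}
No regularity of the members of $\FF$ is assumed. The first case includes functions that are not ct-continuous at the parameters where they are used (Example~\ref{quantile}). Theorem~\ref{quantifiers} is the corresponding dichotomy for first-order logic with arbitrary monadic quantifiers, relativized and applied to tuples. To our knowledge, neither classification was known even for $G(n,1/2)$.

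The sufficiency proofs follow the scheme of \cite{KW}. The idea of testing a quantifier only on the cardinalities that concentration leaves possible appears in \cite{Kai1, Kai2, KL}. The main work lies in necessity. We show that a single quantifier-free formula with parameters can define sets of every size near $\lambda n^e$. Next, the convergence of a sentence which vanishes when $n$ is a square forces $F$ to have an approximate period. Passing to other domain sizes, we deduce that both $n$ and $n+1$ are approximate periods, so that $F$ is almost constant locally. This combines the obstructions known from equicardinality and from parity. We also use polynomials in counting terms, as in \cite{KS}, and we tell elements apart by counting neighbours, in the spirit of \cite{BES}.

Section~\ref{logic} recalls the logics and Section~\ref{continuity} defines the notions of continuity. Section~\ref{basic} contains the general elimination theorem, and Section~\ref{dichotomy} states and proves the dichotomies.

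\subsection*{Notation and terminology}
We write $\N=\{0,1,\ldots\}$, $\N^+=\N\setminus\{0\}$ and $[n]=\{1,\ldots,n\}$. The $j$th unit vector is $\one_j$. The signature $\sigma$ is finite and relational, with positive arities. For $n\in\N^+$, $\PP_n$ is a distribution on a set $\W_n$ of $\sigma$-structures with a finite nonempty domain $D_n$, and $|D_n|$ is strictly increasing. \emph{Whp} means with $\PP_n$-probability tending to 1. \emph{Quantifier-free} formulas are first-order, and a \emph{type} is a complete quantifier-free type, regarded as a formula.

We use two standard facts about a binomial variable $X$ with $N$ trials and success probability $\beta$. Hoeffding's inequality says that $\PP(|X-\beta N|\ge u)\le 2e^{-2u^2/N}$. For fixed $\beta\in(0,1)$, the local limit theorem says that every value has probability $O(N^{-1/2})$, and that for large $N$ every integer within $C\sqrt N$ of $\beta N$ has probability at least $cN^{-1/2}$, where $c=c(\beta,C)>0$.

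\section{Logic with aggregation functions and generalized quantifiers}\label{logic}

\noindent
An $m$-ary \emph{aggregation function} $F$ maps $m$-tuples of nonempty finite sequences from $[0,1]$ to $[0,1]$, and is invariant under reordering each sequence. We give it the value 0 when some argument is empty. The arithmetic mean is denoted by $\am$.

\begin{defin}[\textbf{The logic $PLA^*$} \cite{KW}]
The atomic formulas are the constants $c\in[0,1]$ and the first-order atomic formulas, which take the values 0 and 1. Formulas are closed under all continuous connectives $[0,1]^l\to[0,1]$. These include $\neg u=1-u$, $\wedge=\min$, $\vee=\max$ and $(u\to v)=\min(1,1-u+v)$. The value of $\varphi(\bar a)$ in $\A$ is written $\A(\varphi(\bar a))$, and $\chi(\bar a,\A)=\{\bar b:\A(\chi(\bar a,\bar b))=1\}$. For an $m$-ary aggregation function $F$ and formulas $\varphi_i(\bar x,\bar y)$, $\chi_i(\bar x,\bar y)$, the expression
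\begin{equation}\label{agg}
F(\varphi_1,\ldots,\varphi_m:\bar y:\chi_1,\ldots,\chi_m)
\end{equation}
is a formula in $\bar x$. Its value at $\bar a$ is $F(\bar p_1,\ldots,\bar p_m)$, where $\bar p_i$ lists the values $\A(\varphi_i(\bar a,\bar b))$ for $\bar b\in\chi_i(\bar a,\A)$. The $\chi_i$ are its \emph{conditions}.

For a set $\FF$ of aggregation functions, $PLA^*[\FF]$ consists of the formulas in which all aggregation functions belong to $\FF$ and all conditions are $0/1$-valued.
\end{defin}

\begin{defin}[\textbf{Monadic quantifiers}]
A \emph{monadic quantifier} is an isomorphism-closed class $Q$ of tuples $(D,X_1,\ldots,X_m)$ with $D$ finite and $X_i\subseteq D$. Membership in $Q$ is a function $Q^\#:\N^{2^m}\to\{0,1\}$ of the sizes of the $2^m$ Venn regions of $X_1,\ldots,X_m$ in $D$. For a set $\QQ$ of such quantifiers, $FO[\QQ]$ is first-order logic with the additional formation rule $Q\bar y(\varphi_1,\ldots,\varphi_m:\chi)$ for $Q\in\QQ$. This formula holds at $\bar a$ if $(D,X_1,\ldots,X_m)\in Q$ for $D=\chi(\bar a,\A)$ and $X_i=D\cap\varphi_i(\bar a,\A)$.
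\end{defin}

\noindent
The Mostowski style quantifiers of \cite[Definition~3.1]{KW} are monadic. We regard the formulas of $FO[\QQ]$ as $0/1$-valued.

\begin{defin}[\textbf{Asymptotic notions}]
(i) Formulas $\varphi(\bar x)$ and $\psi(\bar x)$ are \emph{asymptotically equivalent} if for each $\varepsilon>0$, whp $|\A(\varphi(\bar a))-\A(\psi(\bar a))|\le\varepsilon$ for all $\bar a$.

(ii) Let $L_0$ be a set of $0/1$-valued formulas. A formula $\bigwedge_i(\theta_i(\bar x)\to c_i)$ is \emph{$L_0$-basic} if all $\theta_i$ are in $L_0$ and whp every tuple satisfies some $\theta_i$.

(iii) A sentence $\Phi$ \emph{oscillates} if there are $c<c'$ such that
\[
\limsup_{n\to\infty}\PP_n\big(\A(\Phi)\le c\big)=\limsup_{n\to\infty}\PP_n\big(\A(\Phi)\ge c'\big)=1.
\]
\end{defin}

\noindent
By the portmanteau theorem, the value of an oscillating sentence does not converge in distribution. The next lemma says that the mean and the continuous connectives can produce arbitrary vanishing perturbations.

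\begin{lem}\label{connective}
Let $h:[0,1]^l\to[0,1]$ be continuous, and let $h_n:[0,1]^l\to[0,1]$ be arbitrary functions converging uniformly to $h$. If $\am\in\FF$ and $\varphi_1(\bar x),\ldots,\varphi_l(\bar x)\in PLA^*[\FF]$, then some $\varphi(\bar x)\in PLA^*[\FF]$ satisfies
\[
\A(\varphi(\bar a))=h_n\big(\A(\varphi_1(\bar a)),\ldots,\A(\varphi_l(\bar a))\big)
\]
for all $n$, all $\A\in\W_n$ and all $\bar a$.
\end{lem}

\begin{proof}
The tuple $(\varphi_1,\ldots,\varphi_l)$ takes a finite set $V_n$ of values on $\W_n$. The set
\[
\big(\{0\}\times[0,1]^l\big)\cup\bigcup_n\big(\{1/|D_n|\}\times V_n\big)
\]
is closed. The function given by $h$ on the first piece and by $h_n$ on the piece indexed by $n$ is continuous on this set. By Tietze's theorem it extends to a continuous connective $\mathsf C$. The sentence $\iota=\am(y=y':y,y':\top)$ has value $1/|D_n|$, so we can take $\varphi=\mathsf C(\iota,\varphi_1,\ldots,\varphi_l)$.
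\end{proof}

\section{Notions of continuity for aggregation functions}\label{continuity}

\subsection{Continuity along a window}
Let $F$ be an $m$-ary aggregation function.

\begin{defin}[\textbf{Patterns and windows}]
A \emph{pattern} is a list $\pi=((i_1,c_1),\ldots,(i_k,c_k))$ with $i_j\in[m]$ and $c_j\in[0,1]$. For $\bar N\in\N^k$ and $\delta\ge0$, the set $\pi(\bar N,\delta)$ consists of the tuples $(\bar p_1,\ldots,\bar p_m)$ obtained as follows. For each $j$ choose a \emph{block} of $N_j$ numbers from $[0,1]$, all within $\delta$ of $c_j$, and let $\bar p_i$ be the concatenation of the blocks with $i_j=i$. We write $F_\pi(\bar N)$ for the value of $F$ at the only member of $\pi(\bar N,0)$.

A \emph{window} is a sequence $B=(B_n)$ of subsets of $\N^k$ which are nonempty for large $n$. We call $F$ \emph{continuous along $(\pi,B)$} if $F(P_n)$ converges whenever $\delta_n\to0$ and, for all large $n$, $P_n\in\pi(\bar N_n,\delta_n)$ with $\bar N_n\in B_n$.
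\end{defin}

\begin{lem}\label{uniform}
If $F$ is continuous along $(\pi,B)$, then there is $\ell\in[0,1]$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that $|F(P)-\ell|\le\varepsilon$ for all large $n$, all $\bar N\in B_n$ and all $P\in\pi(\bar N,\delta)$.
\end{lem}

\begin{proof}
Choose $\bar N_n\in B_n$ and $P_n\in\pi(\bar N_n,0)$, and put $\ell=\lim F(P_n)$. Suppose that the claim fails for some $\varepsilon$. For $r=1,2,\ldots$ choose a counterexample with $\delta=1/r$ at an index $n_r$, where $n_{r+1}>n_r+1$, and substitute it for $P_{n_r}$. Then $F$ diverges along the new sequence, a contradiction.
\end{proof}

\subsection{Convergence test continuity}
Fix parameters $c_{i,j},\alpha_{i,j}\in[0,1]$, where the $c_{i,j}$ are distinct for each fixed $i\in[m]$. Let $\pi$ list the pairs $(i,c_{i,j})$. Call a sequence $P_n\in\pi(\bar N_n,\delta_n)$ \emph{admissible} if $\delta_n\to0$, the lengths of all $m$ arguments tend to infinity, and the proportion of the $i$th argument taken up by the block $(i,j)$ tends to $\alpha_{i,j}$. Up to reordering, the \emph{convergence testing sequences} of \cite{KW} are the admissible sequences with strictly increasing lengths. The function $F$ is \emph{ct-continuous} at the parameters if $F(P_n)-F(P'_n)\to0$ for any two of them.

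\begin{lem}\label{ct}
$F$ is ct-continuous at the given parameters if and only if it converges along every admissible sequence.
\end{lem}

\begin{proof}
An admissible sequence along which $F$ diverges has two subsequences with strictly increasing lengths along which $F$ has different limits. Conversely, interleaving two convergence testing sequences gives an admissible sequence.
\end{proof}

\noindent
We need two facts about \emph{up-continuity} \cite[Definition~4.8]{KW}. First, it implies ct-continuity at the same parameters \cite[Proposition~4.10]{KW}. Second, for unary $F$ it requires the following for all small $\delta>0$. Among the sequences with entries $c_j$ in proportions within $\delta$ of $\alpha_j$, any two that are long enough and have close enough proportions receive arbitrarily close values.

\begin{exam}\label{ct not up}
Let $F(\bar p)=|\am(\bar p)-1/2|$ if $\bar p$ has even length, and $F(\bar p)=0$ otherwise. Consider the values $0,1$ with frequencies $1/2,1/2$. Along every admissible sequence $F$ tends to 0, so $F$ is ct-continuous at these parameters. Now take a long $0/1$-sequence of even length with mean close to $1/2+\delta/2$. Appending one entry changes $F$ from about $\delta/2$ to 0. Hence $F$ is not up-continuous at these parameters, and the two local notions of \cite{KW} differ.
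\end{exam}

\subsection{$\Lambda$-continuity}
Let $\Lambda$ be a set of positive reals. A \emph{$\Lambda$-monomial} is a function $f(t)$ which is either a constant from $\N$ or of the form $\lambda t^e$ with $\lambda\in\Lambda$ and $e\in\N^+$. For a tuple $\bar f=(f_1,\ldots,f_k)$ of $\Lambda$-monomials define the box
\[
B_{\bar f}(t,r)=\{\bar N\in\N^k: |N_j-f_j(t)|\le r f_j(t)\text{ for all }j\}.
\]

\begin{defin}[\textbf{$\Lambda$-continuity and $\Lambda$-stability}]
(i) $F$ is \emph{$\Lambda$-continuous} if it is continuous along $\big(\pi,(B_{\bar f}(n,n^{-\gamma}))_n\big)$ for every pattern $\pi$, every tuple $\bar f$ of $\Lambda$-monomials of the same length, and every $\gamma\in(0,1)$.

(ii) A function $G:\N^k\to[0,1]$ is \emph{$\Lambda$-stable} if, for every $k$-tuple $\bar f$ of $\Lambda$-monomials and every $\gamma\in(0,1)$, $G(\bar N_n)$ converges whenever $\bar N_n\in B_{\bar f}(n,n^{-\gamma})$ for all large $n$.
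\end{defin}

\noindent
By the proof of Lemma~\ref{uniform}, the convergence in (ii) is uniform on the boxes. Since the boxes are nested, the limit depends only on $G$ and $\bar f$.

\begin{exam}\label{quantile}
The functions $\am$ and $\max$ are $\Lambda$-continuous for every $\Lambda$. Unless all blocks are empty, the limit of $\max$ is the largest $c_j$ with $f_j\ne0$. The limit of $\am$ is the mean of those $c_j$ for which $f_j$ has maximal degree, weighted by the coefficients.

For a sequence $\bar p$ of length $N$, put $\varepsilon_N=1/(2+\ln N)$ and let $F(\bar p)$ be its $\lceil(1/2+\varepsilon_N)N\rceil$th smallest entry. On $0/1$-sequences $F$ is 1 if half of the entries are 0, and it is 0 if a proportion of about $1/2+2\varepsilon_N$ are 0. So $F$ is not ct-continuous at the values $0,1$ with frequencies $1/2,1/2$, which are the parameters of the edge relation in $G(n,1/2)$.

Nevertheless $F$ is $\Lambda$-continuous for every $\Lambda$. Moving all entries by at most $\delta$ moves $F$ by at most $\delta$, and this settles the case where all $f_j$ are constant. Otherwise the blocks with $c_j\le c$ take up a proportion $\beta(c)+O(n^{-\gamma})=\beta(c)+o(\varepsilon_N)$ of the input, for some constant $\beta(c)$. Thus $F$ tends to the least $c_j$ with $\beta(c_j)>1/2$.
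\end{exam}

\section{Asymptotic equivalence to basic formulas}\label{basic}

\noindent
In this section the distributions $\PP_n$ are arbitrary, $L_0$ is a set of $0/1$-valued formulas, and $\varphi(\bar x)$ is the formula~\eqref{agg}. We suppose that each $\varphi_i$ is asymptotically equivalent to a formula $\psi_i$ whose values whp all lie in a fixed finite set $C_i$. For instance, $\psi_i$ may be $L_0$-basic. Let $\pi$ list the pairs $(i,c)$ with $c\in C_i$, and let $\bar N(\A,\bar a)$ be the vector with coordinates
\[
N_{i,c}=\big|\{\bar b\in\chi_i(\bar a,\A):\A(\psi_i(\bar a,\bar b))=c\}\big|.
\]

\begin{assump}\label{windows}
There are formulas $\theta_1(\bar x),\ldots,\theta_s(\bar x)$ and $\chi'_1(\bar x),\ldots,\chi'_{s'}(\bar x)$ in $L_0$, where $s'\ge0$, and windows $B^1,\ldots,B^s$, such that whp the following hold for all $\bar a$.
\begin{enumerate}
\item[(a)] Exactly one $\theta_h(\bar a)$ is true.
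\item[(b)] If some $\chi'_l(\bar a)$ is true, then some $\chi_i(\bar a,\A)$ is empty.
\item[(c)] If $\theta_h(\bar a)$ is true and no $\chi'_l(\bar a)$ is, then $\bar N(\A,\bar a)\in B^h_n$.
\end{enumerate}
\end{assump}

\begin{defin}[\textbf{Frequency parameters}]
The \emph{frequency hypothesis} is Assumption~\ref{windows} with (c) replaced by the following. There are numbers $\alpha^h_{i,c}\in[0,1]$ such that for each $\varepsilon>0$, whp every $\bar a$ which satisfies $\theta_h$ and no $\chi'_l$ has
\begin{equation}\label{freq}
N_i:=\sum_{c\in C_i}N_{i,c}\ge1/\varepsilon
\quad\text{and}\quad
|N_{i,c}-\alpha^h_{i,c}N_i|\le\varepsilon N_i
\quad\text{for all }i,c.
\end{equation}
The values $c\in C_i$ with the frequencies $\alpha^h_{i,c}$ are the \emph{frequency parameters} relative to $\theta_h$.
\end{defin}

\begin{theor}\label{general}
(i) If Assumption~\ref{windows} holds and $F$ is continuous along each $(\pi,B^h)$, then $\varphi$ is asymptotically equivalent to an $L_0$-basic formula.

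(ii) The same conclusion holds under the frequency hypothesis, if $F$ is ct-continuous at the frequency parameters relative to each $\theta_h$.

(iii) Suppose that $F$ is not ct-continuous at some parameters. Then there are a signature, distributions and formulas which satisfy the frequency hypothesis with exactly these parameters, and with $L_0$ the quantifier-free formulas, such that $\varphi$ is an oscillating sentence.
\end{theor}

\begin{rem}[\textbf{Comparison with \cite[Theorem~5.9]{KW}}]\label{comparison}
In \cite{KW}, Assumption~5.5 and Lemma~5.8 supply (a), (b) and the second inequality of~\eqref{freq}. (That lemma presupposes that the cases of a basic formula exclude each other.) Each of the two continuity hypotheses of \cite[Theorem~5.9]{KW} implies the one in (ii), and by Example~\ref{ct not up} ours is strictly weaker.

The first inequality of~\eqref{freq} is not stated in \cite{KW}, but the proof there uses it and it cannot be dropped. Indeed, $F(\bar p)=|\bar p|^{-1/2}$ is up-continuous at all parameters. Yet $F(\top:y:U(y))$ oscillates if $U$ has one element for odd $n$ and four for even $n$. Part (i) needs no such hypothesis, because a window records the sizes of the conditioning sets.
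\end{rem}

\subsection{Proof of Theorem~\ref{general}}
(i) Let $\ell_h$ be the limit that Lemma~\ref{uniform} gives for $(\pi,B^h)$. Consider the $L_0$-basic formula
\[
\psi'=\bigwedge_h(\theta_h\to\ell_h)\wedge\bigwedge_l(\chi'_l\to0).
\]
Given $\varepsilon>0$, take a $\delta$ that works in that lemma for all $h$. Whp (a)--(c) hold, each $\psi_i$ takes its values in $C_i$, and each $\varphi_i$ is everywhere within $\delta$ of $\psi_i$. Fix such a structure and a tuple $\bar a$. If some $\chi'_l(\bar a)$ is true, then $\varphi(\bar a)$ and $\psi'(\bar a)$ both have value 0. Otherwise $\psi'(\bar a)$ has value $\ell_h$, where $\theta_h(\bar a)$ is true. Up to reordering, the input of $F$ then belongs to $\pi(\bar N(\A,\bar a),\delta)$, and $\bar N(\A,\bar a)\in B^h_n$. So for large $n$ the value of $\varphi(\bar a)$ is within $\varepsilon$ of $\ell_h$.

(ii) Choose $\varepsilon_n\to0$ so slowly that~\eqref{freq} still holds whp with $\varepsilon=\varepsilon_n$. Suppose first that $\sum_c\alpha^h_{i,c}=1$ for all $i$. Let $B^h_n$ be the set of vectors satisfying~\eqref{freq} with $\varepsilon=\varepsilon_n$. This set is nonempty, and $F$ is continuous along $(\pi,B^h)$ by Lemma~\ref{ct}. If one of the sums is not 1, then whp no tuple satisfies $\theta_h$ and no $\chi'_l$, and we take $B^h_n=\{\bar0\}$. Now (i) applies.

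(iii) By Lemma~\ref{ct}, $F$ diverges along an admissible sequence $P_n$. Passing to a subsequence along which it still diverges, we may assume that the total length of $P_n$ is strictly increasing. Let $\W_n$ consist of one structure. Its elements are the positions in $P_n$, it has a linear order $<$, and a unary predicate $U_{i,j}$ marks the block $(i,j)$. Put
\[
\chi_i(y)=\bigvee_jU_{i,j}(y),\qquad
\psi_i(y)=\bigwedge_j(U_{i,j}(y)\to c_{i,j})\wedge(\neg\chi_i(y)\to c_{i,1}).
\]
The frequency hypothesis holds with $s=1$, $\theta_1=\top$ and $s'=0$. The formula $r(y)=\am(y'<y:y':\top)$ takes different values at different elements. Apply Lemma~\ref{connective} to $\psi_i$ and $r$, with $h(u,v)=u$. Let $h_n$ agree with $h$, except that for $b\in U_{i,j}$ it sends $(c_{i,j},r(b))$ to the entry of $P_n$ at position $b$. We obtain formulas $\varphi_i$, asymptotically equivalent to $\psi_i$, for which the sentence~\eqref{agg} has value $F(P_n)$. \hfill$\square$

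\section{Necessity of continuity in dense random structures}\label{dichotomy}

\noindent
The structures in Theorem~\ref{general}(iii) were built to suit $F$. We now fix the distribution in advance.

\begin{assump}\label{dense}
There is a random $\sigma$-structure $\M$ on $\N^+$, with a distribution that is invariant under permutations, such that $\PP_n$ is the distribution of its restriction to $D_n=[n]$ and the following hold.
\begin{enumerate}
\item For every finite, possibly empty, set $S\subseteq\N^+$, the types over $S$ of the elements outside $S$ are independent given the restriction of $\M$ to $S$.
\item There is a quantifier-free formula $E(x,y)$ with the following property. Given the 1-types of all elements, the pairs of truth values $(E(a,b),E(b,a))$ for $a<b$ are independent, and for $a\ne b$ the probability of $E(a,b)$ lies in $(0,1)$ and depends only on the 1-types of $a$ and $b$.
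\end{enumerate}
\end{assump}

\noindent
Let $\tau(\bar x)$ be a type of distinct elements which has positive probability, where $\bar x$ may be empty. Let $\tau'(\bar x,y)$ extend it by a new element. We call $\PP(\tau'(\bar a,b)\mid\tau(\bar a))$ an \emph{extension probability}. From now on, \emph{$\Lambda$ is the closure of the nonzero extension probabilities under addition and multiplication}. Note that $1\in\Lambda$.

\begin{theor}\label{main}
Suppose that Assumption~\ref{dense} holds. For every set $\FF$ of aggregation functions which contains $\am$ and $\max$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $F\in\FF$ is $\Lambda$-continuous.
\item[(b)] Every formula of $PLA^*[\FF]$ is asymptotically equivalent to an aggregation-free formula.
\item[(c)] The value of every sentence of $PLA^*[\FF]$ converges in distribution.
\item[(d)] No sentence of $PLA^*[\FF]$ oscillates.
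\end{enumerate}
\end{theor}

\begin{theor}\label{quantifiers}
Suppose that Assumption~\ref{dense} holds. For every set $\QQ$ of monadic quantifiers, the following are equivalent.
\begin{enumerate}
\item[(a)] $Q^\#$ is $\Lambda$-stable for every $Q\in\QQ$.
\item[(b)] Every formula of $FO[\QQ]$ is asymptotically equivalent to a quantifier-free formula.
\item[(c)] The probability of every sentence of $FO[\QQ]$ tends to 0 or to 1.
\item[(d)] No sentence of $FO[\QQ]$ has probabilities with lower limit 0 and upper limit~1.
\end{enumerate}
\end{theor}

\begin{exam}[\textbf{Distributions}]
Assumption~\ref{dense} holds if all atoms $R(\bar a)$ are independent with probabilities $p_R\in(0,1)$ and some $R$ has arity at least 2. One takes $E(x,y)=R(x,y,\ldots,y)$. For the uniform distribution, $\Lambda$ is the set of positive dyadic rationals. The assumption also holds for $G(n,p)$ with constant $p\in(0,1)$, where $\Lambda$ is generated by $p$ and $1-p$, and for random tournaments. Finally, it holds for stochastic block models in which the blocks are named by unary predicates, the elements choose blocks independently from a fixed distribution, and the edge probabilities are constants in $(0,1)$.
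\end{exam}

\begin{exam}[\textbf{Proportional quantifiers}]
Let $Q$ say that $|X|\ge\beta_N N$, where $N=|D|$, and consider the uniform distribution over a nonunary signature. Let first $\beta_N=\beta\in(0,1)$ be constant. Along the boxes, $|X|/N$ has a rational limit, so $Q^\#$ is $\Lambda$-stable if $\beta$ is irrational. If $\beta=a/b$, then $N=bn$ and $|X|\in\{an-1,an\}$ show that it is not. Thus $FO[\{Q\}]$ has a convergence law exactly when $\beta$ is irrational.

Next let $\beta_N=1/2+\varepsilon_N$ with $0<\varepsilon_N\to0$. Then there is a convergence law exactly when $N^\gamma\varepsilon_N\to\infty$ for all $\gamma>0$. Sufficiency follows as in Example~\ref{quantile}. Conversely, suppose that $\varepsilon_N=O(N^{-\gamma})$ for some $\gamma\in(0,1)$ along infinitely many $N$. Then $Q^\#$ takes both values on $B_{(t,t)}(n,n^{-\gamma/2})$ for the corresponding large $n=\lfloor N/2\rfloor$.
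\end{exam}

\begin{rem}[\textbf{The restriction on conditions}]
Some restriction on conditions is unavoidable in Theorem~\ref{main}. By Lemma~\ref{connective}, a sentence $\chi$ using only $\am$ has value 1 for even $n$ and $1-1/n$ for odd $n$. Then $\am(\top:y:\chi)$ oscillates. The oscillating sentences constructed below use only quantifier-free conditions.
\end{rem}

\noindent
In both theorems (b) implies (c), because an aggregation-free sentence has a constant value, and (c) implies (d). The rest of the section proves that (a) implies (b) and that (d) implies (a). Assumption~\ref{dense} is in force throughout.

\subsection{Proof of sufficiency}

\begin{lem}\label{concentration}
For every quantifier-free $\theta(\bar x,\bar y)$ and every type $\tau(\bar x)$ there are a $\Lambda$-monomial $f$ and a constant $C$ such that whp
\[
\big||\theta(\bar a,\A)|-f(n)\big|\le Cn^{-1/3}f(n)\quad\text{for all $\bar a$ of type $\tau$.}
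\]
\end{lem}

\begin{proof}
Types of probability 0 are almost surely not realized, so we ignore them. Suppose that $\theta$ is a type $\tau'(\bar x,y)$ extending $\tau$. If it says that $y$ equals some $x_i$, the cardinality is 1. Otherwise, given $\tau(\bar a)$, the cardinality is binomial by Assumption~\ref{dense}(1). There are $n-O(1)$ trials, and the success probability is an extension probability. By Hoeffding's inequality and a union bound, whp all these cardinalities are within $n^{2/3}$ of their means.

If $\theta$ is a type in $\bar x\bar y$, add the variables of $\bar y$ one at a time and multiply the estimates. For general $\theta$, sum over the types that extend $\tau$ and imply $\theta$. If all summands have degree 0, the sum is an exact constant. Otherwise its leading coefficient is in $\Lambda$, and the terms of lower degree are absorbed by the error.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
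For Theorem~\ref{main} we show by induction that every formula is asymptotically equivalent to one of the form $\bigwedge_\tau(\tau\to c_\tau)$, where $\tau$ ranges over all types in the relevant variables. This is clear for atomic formulas, and connectives preserve it by uniform continuity. Consider~\eqref{agg}. If the $0/1$-valued condition $\chi_i$ is asymptotically equivalent to $\bigwedge_\tau(\tau\to c_\tau)$, then whp it agrees everywhere with the disjunction of the $\tau$ with $c_\tau>1/2$. So whp each coordinate of $\bar N(\A,\bar a)$ is the cardinality defined by a fixed quantifier-free formula. By Lemma~\ref{concentration}, Assumption~\ref{windows} holds with the types in $\bar x$ as the $\theta_h$, with $s'=0$, and with windows of the form $B_{\bar f}(n,n^{-1/4})$. The proof of Theorem~\ref{general}(i) now gives a formula of the required form.

For Theorem~\ref{quantifiers}, note that $\exists$ is itself a monadic quantifier with $\Lambda$-stable $\exists^\#$. By induction it is enough to consider a quantifier $Q$ applied to quantifier-free formulas. Fix a type $\tau(\bar x)$. By Lemma~\ref{concentration}, whp the vector of sizes of the Venn regions lies in one box $B_{\bar f}(n,n^{-1/4})$ for all $\bar a$ of type $\tau$. For large $n$, $Q^\#$ is constant on this box, with a value independent of $n$. So whp the truth value is determined by $\tau$.
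\end{proof}

\subsection{Defining sets of prescribed size}
A \emph{counter} is a pair of quantifier-free formulas $g(\bar z)$ and $\theta(\bar z,\bar y)$. We call $g$ its \emph{guard}. Its \emph{values} in $\A$ are the numbers $|\theta(\bar a,\A)|$ with $\A\models g(\bar a)$. Different counters are always given different parameter variables, so that their values can be chosen independently.

Finitely many formulas $\theta_j(\bar z,\bar y_j)$ can be \emph{made disjoint} as follows. Take new parameters $u,u'$ and add $u\ne u'$ to the guard and to the formulas. Pad the tuples $\bar y_j$ with copies of $u$ to a common length, and prefix them with different words of equal length over $\{u,u'\}$. This gives pairwise inconsistent quantifier-free formulas in a common tuple $\bar y$ which define sets of the original sizes.

A sum of cardinalities is therefore defined by a disjunction. A product is defined by a conjunction in disjoint tuples of counted variables, and $y\ne y$, $y=u$ and $y=y$ define $0$, $1$ and $n$. So if $X_1,\ldots,X_r$ are counters and $U$ is a polynomial with coefficients in $\N$, there is a counter $U(n,X_1,\ldots,X_r)$. For $n\ge2$ its values are the numbers $U(n,x_1,\ldots,x_r)$, where each $x_i$ is a value of $X_i$.

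\begin{defin}[\textbf{Approximating and filling}]
Let $f$ be a monomial. Suppose that, for some $C$, whp all values of the counter $X$ are within $Cn^{-1/3}f(n)$ of $f(n)$. We call this the \emph{outer bound}.
\begin{enumerate}
\item $X$ \emph{approximates} $f$ if in addition, for every $\eta>0$, there is $C'$ such that for large $n$, with probability at least $1-\eta$, some value is within $C'n^{-1/2}f(n)$ of $f(n)$.
\item $X$ \emph{fills} $f$ if in addition, for every $C'$, whp every natural number within $C'n^{-1/2}f(n)$ of $f(n)$ is a value.
\end{enumerate}
\end{defin}

\noindent
Filling implies approximating, and constants from $\N$ are filled. Approximation is preserved by products and by sums in equal degree. If $X$ fills $f$ and $X'$ approximates a monomial $f'$ of the same degree, then $X+X'$ fills $f+f'$. To see this, choose the value of $X'$ first and compensate with $X$. This fails with probability at most $\eta+o(1)$, and $\eta$ is arbitrary.

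\begin{lem}\label{approximate}
For each $\lambda\in\Lambda$ there is $a\ge1$ such that some counter approximates $\lambda t^a$.
\end{lem}

\begin{proof}
Multiplication by $n$ raises the degree, so the set of such $\lambda$ is closed under sums and products. Let $\lambda$ be the extension probability of $\tau'(\bar z,y)$ over $\tau(\bar z)$, and consider the counter $(\tau,\tau')$. The proof of Lemma~\ref{concentration} gives the outer bound for $\lambda t$. It also shows that whp at least $cn^{|\bar z|}$ tuples have type $\tau$, for some $c>0$. By Chebyshev's inequality, the expected number of tuples of type $\tau$ whose value differs from $\lambda n$ by more than $C'\sqrt n$ is $O(n^{|\bar z|}/C'^2)$. By Markov's inequality, the probability that all tuples of type $\tau$ are of this kind is $O(1/C'^2)+o(1)$.
\end{proof}

\begin{lem}\label{linear}
There are $\mu,\nu>0$ with $3\mu+\nu=1$ such that $\mu t$ and $\nu t$ are filled.
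\end{lem}

\begin{proof}
Fix a 1-type $\tau_0$ of probability $\kappa>0$. Let $p$ be the probability of $E(a,b)$ for distinct $a,b$ of type $\tau_0$, and let $q=1-p$. For $0\le i\le3$, consider the counter whose guard says that $z_1,z_2,z_3$ are distinct and of type $\tau_0$. Its formula says that $y$ is a further element of type $\tau_0$, and that $E(z_j,y)$ holds exactly for $j\le i$. We claim that it fills $\kappa\beta t$, where $\beta=p^iq^{3-i}$.

Condition on the 1-types, and let $T\subseteq[n]$ be the set of elements of type $\tau_0$. Since $|T|$ is binomial, it suffices to treat the case $||T|-\kappa n|\le C''\sqrt n$ for each fixed $C''$. Each value is binomial with parameters $|T|-3$ and $\beta$. So whp all values are within $2n^{2/3}$ of $\kappa\beta n$, which is the outer bound.

Choose $\lfloor n^{2/3}\rfloor$ disjoint triples in $T$, with union $S$. Split the value at each triple into the number of solutions in $S$ and the number outside $S$. By Hoeffding's inequality, whp all the inner numbers are within $\sqrt n$ of $\beta|S|$. Condition on the pairs inside $S$ and suppose that this holds. The outer numbers are then independent binomial variables with parameters $|T|-|S|$ and $\beta$. Let $x=\kappa\beta n+O(\sqrt n)$ be an integer. A triple has value $x$ if its outer number equals a specified integer within $O(\sqrt n)$ of its mean, and this has probability at least $cn^{-1/2}$. So $x$ is missed with probability at most $\exp(-c'n^{1/6})$, where $c,c'>0$. A union bound over $x$ proves the claim.

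Put $\mu=\kappa p^2q$ and $\nu=\kappa(p^3+3pq^2+q^3)+(1-\kappa)$. The number of elements that are not of type $\tau_0$ approximates $(1-\kappa)t$. Hence $\nu t$ is filled by a sum of this counter and the counters above.
\end{proof}

\begin{prop}\label{filling}
The monomial $t^e$ is filled for every $e\ge1$. For each $\lambda\in\Lambda$, the monomial $\lambda t^e$ is filled for all large $e$.
\end{prop}

\begin{proof}
By Lemma~\ref{linear}, $t=3\mu t+\nu t$ is filled. Suppose that $Y_1,\ldots,Y_4$ fill $t^e$, that $X_1,X_2,X_3$ fill $\mu t$, and that $X_4$ fills $\nu t$. The counter $\sum_iX_iY_i$ satisfies the outer bound for $t^{e+1}$. Let $N=n^{e+1}+O(n^{e+1/2})$ be given, and put $x=\lfloor\mu n\rfloor$ and $M=\lceil\sqrt n\rceil$. Whp we may choose the values
\[
(x_1,x_2,x_3,x_4)=(x,\ x+1,\ x+M,\ \lfloor\nu n\rfloor),\qquad
(y_2,y_3,y_4)=(n^e+v,\ n^e+v',\ n^e)
\]
for any integers $0\le v,v'<M$. Modulo $x$, the sum $x_2y_2+x_3y_3+x_4y_4$ equals $v+Mv'$ plus a number that does not depend on $v,v'$. As $x\le M^2$, we can make this sum congruent to $N$. Then
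\[
y_1=(N-x_2y_2-x_3y_3-x_4y_4)/x=n^e+O(n^{e-1/2})
\]
is an integer. The implied constant is uniform in $N$, so whp all these integers are values of $Y_1$. Hence $t^{e+1}$ is filled.

Now let $L$ approximate $\lambda t^a$, by Lemma~\ref{approximate}, and let $b\ge a+2$. Let $X$ fill $\mu t$, let $X'$ fill $(\mu+\nu)t$, and let $Y_1,Y_2$ fill $t^b$. The counter
\[
LX(Y_1+Y_2)+Y_2+LX'n^b
\]
satisfies the outer bound for $\lambda t^{a+b+1}$. Fix $\eta>0$. With probability at least $1-\eta$, $L$ has a value $l=\lambda n^a(1+O(n^{-1/2}))$. Take $x=\lfloor\mu n\rfloor$ and $x'=\lfloor(\mu+\nu)n\rfloor$. Given $N=\lambda n^{a+b+1}(1+O(n^{-1/2}))$, choose an integer $y_2\in[n^b,n^b+lx)$ such that $lx$ divides $N-y_2-lx'n^b$. The quotient is $2n^b(1+O(n^{-1/2}))$, and we write it as $y_1+y_2$. Since $lx=O(n^{b-1})$, both $y_1$ and $y_2$ are $n^b(1+O(n^{-1/2}))$. So all such $N$ are values with probability at least $1-\eta-o(1)$, and $\eta$ was arbitrary.
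\end{proof}

\subsection{From convergence to stability}
Let $\mathcal L$ be $FO[\QQ]$, or $PLA^*[\FF]$ with $\max\in\FF$. Both logics can express $|\varphi-\psi|$, as well as maxima and minima over the tuples satisfying a guard. We write $\max_X$ and $\min_X$ when these range over the parameters of a counter $X$.

Call $G:\N^k\to[0,1]$ \emph{expressible} in $\mathcal L$ if, for all pairwise inconsistent quantifier-free formulas $\theta_1(\bar z,\bar y),\ldots,\theta_k(\bar z,\bar y)$, some formula of $\mathcal L$ has the value $G(|\theta_1(\bar a,\A)|,\ldots,|\theta_k(\bar a,\A)|)$ at every $\bar a$. For $Q\in\QQ$, the function $Q^\#$ is expressible: apply $Q$ to the disjunctions of the $\theta_j$ that have the $\theta_j$ as their Venn regions. For $F\in\FF$ and a pattern $\pi$, the function $F_\pi$ is expressed by~\eqref{agg} with
\begin{equation}\label{express}
\varphi_1=\cdots=\varphi_m=\bigwedge_j(\theta_j\to c_j),\qquad\chi_i=\bigvee_{j:\,i_j=i}\theta_j.
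\end{equation}
Since formulas can be made disjoint, an expressible function can be applied to any polynomials in counters with coefficients in $\N$.

\begin{prop}\label{stable}
If no sentence of $\mathcal L$ oscillates, then every $G$ that is expressible in $\mathcal L$ is $\Lambda$-stable.
\end{prop}

\begin{proof}
Fix $\Lambda$-monomials $\bar f$ and write $B=B_{\bar f}$. We will use the fact that, as $r\to0$,
\begin{equation}\label{boxes}
t'=t(1+O(r))\quad\text{implies}\quad B(t',O(r))\subseteq B(t,O(r)).
\end{equation}
Call an integer $d\ge5$ \emph{large} if every $f_i(t^{d'})$ with $d'\ge d$ is filled. Large integers exist by Proposition~\ref{filling}.

Fix a coordinate $j$ such that $f_j$ has degree $e_j\ge1$. For large $d$ put $e=de_j$. For integers $D$ with $|D|\le n^2$ define
\[
\rho_d(n,D)=\max\big\{|G(\bar N+Dw\one_j)-G(\bar N)|:\ \bar N\in B(n^d,n^{-1/2}),\ w\in\Z,\ |w|\le n^{e-4}\big\}.
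\]
This makes sense for large $n$, because $N_j$ has order $n^e$. It measures how far $D$ is from being a period of $G$.

Let $\Delta(x,n)$ be one of the polynomials $(x-n)^2-n$, $n$ and $n+1$. Write $\Delta=U-U'$, where $U$ and $U'$ have coefficients in $\N$ and degree at most 2. Let $X$ fill $t$, let $Y$ and $Y'$ fill $t^{e-3}$, and let $Z_i$ fill $f_i(t^d)$. With $U$ and $U'$ evaluated at $(X,n)$, the following is a sentence of $\mathcal L$:
\[
\Phi_{d,\Delta}=\min_X\ \max_{\bar Z,Y,Y'}
\Big|G\big(\bar Z+(UY+U'Y')\one_j\big)-G\big(\bar Z+(UY'+U'Y)\one_j\big)\Big|.
\]
The two arguments of $G$ differ by $\Delta\cdot(Y-Y')\one_j$. Whp all values of $X$ lie in $[0,2n]$, and the terms added to $Z_j$ are $O(n^{e-1})$. We claim that, for some constant $C$, the following hold whp.
\begin{enumerate}
\item[(A)] Every pair of arguments has the form $\bar N+\Delta(x,n)w\one_j$ and $\bar N$, with $\bar N\in B(n^d,Cn^{-1/3})$ and $|w|\le n^{e-3}$.
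\item[(B)] The value of $\Phi_{d,\Delta}$ is at least $\min\{\rho_d(n,\Delta(x,n)):x\in\N,\ x\le2n\}$.
\end{enumerate}
Statement (A) follows from the outer bounds. For (B), fix a value $x$ of $X$, and take $\bar N$ and $w$ as in the definition of $\rho_d$. Put $y'=n^{e-3}$, $y=y'+w$ and $\bar z=\bar N-(Uy'+U'y)\one_j$. Then $\bar z\in B(n^d,2n^{-1/2})$. By filling, whp all such $y,y',\bar z$ are values of $Y,Y',\bar Z$, which proves (B).

The lower bound in (B) is not random, and $\Phi_{d,\Delta}$ does not oscillate. Hence:
\begin{enumerate}
\item[(C)] If $\Phi_{d,\Delta}$ tends to 0 in probability along \emph{some} sequence of domain sizes tending to infinity, then the lower bound in (B) tends to 0 along \emph{all} $n$.
\end{enumerate}

\emph{Step 1: there is a nonzero approximate period.}
Let $d$ be large and take $\Delta=(x-n)^2-n$. If $n$ is a square, then whp $n+\sqrt n$ is a value of $X$, and so $\Phi_{3d,\Delta}$ has value 0. If $n$ is not a square, then $1\le|\Delta(x,n)|\le n^2$ for all integers $0\le x\le2n$. By (C), for nonsquare $n$ there are integers $D_n$ with
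\[
1\le|D_n|\le n^2\quad\text{and}\quad\rho_{3d}(n,D_n)\to0.
\]

\emph{Step 2: both $n$ and $n+1$ are approximate periods.}
Let $i\in\{0,1\}$ and take $\Delta=n+i$. For nonsquare $n$, choose an integer $n'\in[n^3,n^3+n^2]$ such that $D_n$ divides $n'+i$. Apply (A) to $\Phi_{d,\Delta}$ on the domain $[n']$, with $e=de_j$. By~\eqref{boxes}, for large $n$,
\[
B\big((n')^d,C(n')^{-1/3}\big)\subseteq B\big(n^{3d},O(1/n)\big)\subseteq B(n^{3d},n^{-1/2}).
\]
Moreover, each shift $(n'+i)w$ equals $D_nw'$ for an integer $w'$ with
\[
|w'|\le(n'+1)(n')^{e-3}=O(n^{3e-6}),
\]
and this is at most $n^{3e-4}$ for large $n$. So with $\PP_{n'}$-probability tending to 1, the value of $\Phi_{d,\Delta}$ is at most $\rho_{3d}(n,D_n)$. Step 1 and (C) now give, for every large $d$,
\begin{equation}\label{periods}
\rho_d(n,n)\to0\quad\text{and}\quad\rho_d(n,n+1)\to0.
\end{equation}

\emph{Step 3: $G$ is almost constant on each box.}
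Let $\gamma\in(0,1)$, and choose a large $d$ with $d\gamma\ge5$. For a large integer $t$ put $n=\lfloor t^{1/d}\rfloor$. Then $B(t,t^{-\gamma})\subseteq B(n^d,n^{-1/2})$ by~\eqref{boxes}. Suppose that $\bar N$ and $\bar N'=\bar N+w\one_j$ both lie in $B(t,t^{-\gamma})$. Then $|w|=O(n^{e-5})$, so $|w|\le n^{e-4}$. Since
\[
\bar N'+nw\one_j=\bar N+(n+1)w\one_j,
\]
we obtain $|G(\bar N')-G(\bar N)|\le\rho_d(n,n)+\rho_d(n,n+1)$, which tends to 0 by~\eqref{periods}. This applies to every $j$ with $f_j$ nonconstant, and the other coordinates are constant on the box. Changing one coordinate at a time, we conclude that the diameter of $G(B(t,t^{-\gamma}))$ tends to 0 as $t\to\infty$.

\emph{Step 4: $G$ converges.}
Let $\bar N_t\in B(t,t^{-\gamma})$ for all large $t$. Fix a large $d$. After decreasing $\gamma$ we may assume that $\gamma<1/(3d)$. Let $Z_i$ fill $f_i(t^d)$, and evaluate the sentence $\max_{\bar Z}G(\bar Z)$ on the domain of size $n=\lfloor t^{1/d}\rfloor$. Whp its value is that of $G$ at a point of $B(n^d,Cn^{-1/3})$, and this box is contained in $B(t,t^{-\gamma})$ for large $t$. By Step 3, the value is whp within $o(1)$ of $G(\bar N_t)$. If $G(\bar N_t)$ had two limit points, the sentence would oscillate. So $G(\bar N_t)$ converges.
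\end{proof}

\noindent
Taking $G=Q^\#$ shows that (d) implies (a) in Theorem~\ref{quantifiers}, and completes the proof of that theorem.

\subsection{From stability to continuity}
For Theorem~\ref{main} we must also treat inputs whose entries are only close to the $c_j$. To produce such inputs we need to tell the elements apart.

\begin{lem}\label{separate}
There are formulas $\zeta_1(\bar z,x),\ldots,\zeta_8(\bar z,x)$ in $PLA^*[\{\am\}]$, with $|\bar z|=3$, such that whp, for some $\bar a$, the map $b\mapsto(\A(\zeta_i(\bar a,b)))_{i\le8}$ is injective on $[n]$.
\end{lem}

\begin{proof}
Fix a 1-type $\tau_0$ of positive probability. There are eight formulas which say that $y$ is of type $\tau_0$ and different from $z_1,z_2,z_3$, and which prescribe the truth values of $E(z_1,y)$, $E(z_2,y)$ and $E(z_3,y)$. Let $\xi_1,\ldots,\xi_5$ be five of them. For $i\le5$ put
\[
\zeta_i=\am(E(x,y)\wedge\xi_i(\bar z,y):y:\top),
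\]
and let $\zeta_6,\zeta_7,\zeta_8$ be the formulas $x=z_1$, $x=z_2$ and $x=z_3$.

Condition on the 1-types, let $\bar a$ consist of the first three elements of type $\tau_0$, and condition on the values of $E$ at all pairs that meet $\bar a$. Whp the five disjoint sets $\xi_i(\bar a,\A)$ have size at least $cn$, for some constant $c>0$. Let $b\ne b'$ lie outside $\bar a$, and condition also on the values of $E$ at all pairs containing $b'$. This fixes the values of the $\zeta_i$ at $b'$. The five numbers $n\,\A(\zeta_i(\bar a,b))$, $i\le5$, are now independent. Each is a constant plus a binomial variable with at least $cn-2$ trials and a success probability from a fixed finite subset of $(0,1)$. So $b$ and $b'$ receive the same vector with probability $O(n^{-5/2})$. A union bound over $b,b'$ completes the proof, since $\zeta_6,\zeta_7,\zeta_8$ single out the elements of $\bar a$.
\end{proof}

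\begin{proof}[Proof that (d) implies (a) in Theorem~\ref{main}]
Assume (d). Fix $F\in\FF$, a pattern $\pi$ with $k$ blocks, and $\Lambda$-monomials $\bar f$, and write $B=B_{\bar f}$. By Proposition~\ref{stable}, $F_\pi$ is $\Lambda$-stable. So there is $\ell$ such that $F_\pi$ tends to $\ell$ uniformly on $B(t,t^{-\gamma})$, for every $\gamma\in(0,1)$.

Let $P_t\in\pi(\bar N_t,\delta_t)$ with $\bar N_t\in B(t,t^{-\gamma})$ and $\delta_t\to0$. We show that $F(P_t)\to\ell$. Suppose instead that $|F(P_t)-\ell|\ge\eta>0$ for all $t$ in an infinite set $T$. Choose $d$ such that $d\gamma\ge1$ and every $f_j(t^d)$ is filled, and put $n(t)=\lfloor t^{1/d}\rfloor$. After thinning out $T$, we may assume that $t\mapsto n(t)$ is injective on $T$ and that $n(T)$ has infinite complement. By~\eqref{boxes}, $\bar N_t\in B(n^d,n^{-1/2})$ for $n=n(t)$ and large $t$.

Take counters filling the $f_j(t^d)$ and make them disjoint. This gives a guard $g(\bar z)$ and pairwise inconsistent formulas $\theta_j(\bar z,\bar y)$. Let $l=|\bar y|$, and add to $\bar z$ three new variables for the formulas $\zeta_i$ of Lemma~\ref{separate}. Compare $l$-tuples of elements by the lexicographic order of the $8l$ values that the $\zeta_i$ take on their entries. By Lemma~\ref{connective} with $h=0$, there is a formula in $\bar z,\bar y,\bar y'$ which has value $1/n$ if $\bar y'$ strictly precedes $\bar y$ and both satisfy the same $\theta_j$, and which has value 0 otherwise. Let $r(\bar z,\bar y)$ be its mean over all $\bar y'$. If the map of Lemma~\ref{separate} is injective at the chosen parameters $\bar a$, then $r$ takes each of the values
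\[
v/n^{l+1},\qquad v\in\N,\quad v<|\theta_j(\bar a,\A)|,
\]
exactly once on $\theta_j(\bar a,\A)$.

Apply Lemma~\ref{connective} again, now to $\theta_1,\ldots,\theta_k,r$. Let $h(u_1,\ldots,u_k,u)=\bigwedge_j(u_j\to c_j)$. Let $h_n$ agree with $h$, with one exception. If $n=n(t)$ with $t\in T$, and $v<N_{t,j}$, then $h_n$ sends the point $(\one_j,v/n^{l+1})$, if it lies in the domain, to the $(v+1)$th entry of the $j$th block of $P_t$. There $|h_n-h|\le\delta_t$, so $h_n\to h$ uniformly. Let $\psi(\bar z,\bar y)$ be the resulting formula. With $\chi_i$ as in~\eqref{express}, consider the sentence
\[
\Phi=\max\Big(\big|F(\psi,\ldots,\psi:\bar y:\chi_1,\ldots,\chi_m)-\ell\big|:\bar z:g\Big)
\]
of $PLA^*[\FF]$.

If $n\notin n(T)$, then $\psi$ has value $c_j$ on $\theta_j$. So whp the value of $\Phi$ is at most the maximum of $|F_\pi-\ell|$ on $B(n^d,Cn^{-1/3})$, which tends to 0.

If $n=n(t)$ with $t\in T$, then whp some $\bar a$ satisfies the guard, has $|\theta_j(\bar a,\A)|=N_{t,j}$ for all $j$, and makes the map of Lemma~\ref{separate} injective. These requirements can be met together because they concern disjoint parameter variables. At $\bar a$ the input of $F$ is a reordering of $P_t$, so $\Phi$ has value at least $\eta$. Thus $\Phi$ oscillates, contrary to (d).
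\end{proof}

\section{Conclusion}

\noindent
For arbitrary distributions, an aggregation function can be eliminated once it is continuous along the windows in which its cardinalities lie. When only the limiting frequencies in growing conditioning sets are known, ct-continuity at those frequencies is the exact requirement. Under Assumption~\ref{dense}, the $\Lambda$-continuous functions form the largest set of aggregation functions which contains $\am$ and $\max$ and has a convergence law with $0/1$-valued conditions. For these fragments, and for the logics $FO[\QQ]$, there is no convergence law without elimination.

The necessity proof uses aggregation over tuples, and it uses conditions to vary the number of tuples aggregated. We have not classified the quantifiers that bind a single variable, nor the unrelativized quantifiers that depend on the size of the domain. Sparse random structures are also outside the scope of the dichotomies.

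\begin{thebibliography}{99}

\bibitem{ABL} S. Adam-Day, M. Benedikt, A. Larrauri, Convergence laws for extensions of first-order logic with averaging, LICS 2025; arXiv:2504.14270.

\bibitem{BES} L. Babai, P. Erd\H{o}s, S. M. Selkow, Random graph isomorphism, \emph{SIAM J. Comput.} 9 (1980), 628--635.

\bibitem{BZ} M. Benedikt, M. Zhukovskii, A logical approach to concentration, arXiv:2602.17752.

\bibitem{DG} A. Dawar, E. Grädel, Properties of almost all graphs and generalized quantifiers, \emph{Fund. Inform.} 98 (2010).

\bibitem{Fag} R. Fagin, Probabilities on finite models, \emph{J. Symbolic Logic} 41 (1976), 50--58.

\bibitem{FGT} G. Fayolle, S. Grumbach, C. Tollu, Asymptotic probabilities of languages with generalized quantifiers, LICS 1993.

\bibitem{Gleb} Y. V. Glebskii, D. I. Kogan, M. I. Liogonkii, V. A. Talanov, Range and degree of realizability of formulas in the restricted predicate calculus, \emph{Cybernetics} 5 (1969), 142--154.

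\bibitem{HHMS} S. Haber, T. Hershko, M. Mirabi, S. Shelah, First-order logic with equicardinality in random graphs, CSL 2025, LIPIcs 326, article 12.

\bibitem{HS} S. Haber, S. Shelah, Random graphs and Lindström quantifiers for natural graph properties, arXiv:1510.06574.

\bibitem{Jae} M. Jaeger, Convergence results for relational Bayesian networks, LICS 1998.

\bibitem{Kai1} R. Kaila, On probabilistic elimination of generalized quantifiers, \emph{Random Structures Algorithms} 19 (2001), 1--36.

\bibitem{Kai2} R. Kaila, On almost sure elimination of numerical quantifiers, \emph{J. Logic Comput.} 13 (2003).

\bibitem{KL} H. J. Keisler, W. B. Lotfallah, Almost everywhere elimination of probability quantifiers, \emph{J. Symbolic Logic} 74 (2009), 1121--1142.

\bibitem{KK} P. G. Kolaitis, S. Kopparty, Random graphs and the parity quantifier, \emph{J. ACM} 60 (2013); arXiv:0904.2436.

\bibitem{Kop24} V. Koponen, Random expansions of finite structures with bounded degree, arXiv:2401.04802.

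\bibitem{Kop25} V. Koponen, A convergence law for continuous logic and continuous structures with finite domains, arXiv:2504.08923.

\bibitem{KT} V. Koponen, Y. Tousinejad, Random expansions of trees with bounded height, arXiv:2410.11775.

\bibitem{KW1} V. Koponen, F. Weitkämper, Asymptotic elimination of partially continuous aggregation functions in directed graphical models, \emph{Inform. and Comput.} 293 (2023); arXiv:2106.10122.

\bibitem{KW2} V. Koponen, F. Weitkämper, On the relative asymptotic expressivity of inference frameworks, \emph{Log. Methods Comput. Sci.} 20 (2024).

\bibitem{KW} V. Koponen, F. Weitkämper, A general approach to asymptotic elimination of aggregation functions and generalized quantifiers, arXiv:2304.07865, version dated 18 November 2025.

\bibitem{KS} D. Kuske, N. Schweikardt, First-order logic with counting, LICS 2017.

\end{thebibliography}

\end{document}
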